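\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\hsbm}{\textnormal{HSBM}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Community Detection in the Hypergraph SBM:\\ An Elementary Proof of Exact Recovery from the Similarity Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to cluster a hypergraph is to pass to its \emph{similarity matrix} $W$, which counts the hyperedges through each pair of vertices. For the hypergraph stochastic block model, Kim, Bandeira, and Goemans conjectured that a semidefinite program (SDP) on $W$ recovers the communities exactly down to the min-bisection threshold. Gaudio and Joshi proved the conjecture, and obtained the same guarantee for a spectral algorithm. Their proofs rest on sharp bounds for the norms of sparse random matrices.

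We give short, self-contained proofs of both theorems at full strength. The only concentration inequality we use is the scalar Chernoff bound. A single union bound over sign vectors, followed by an integral over level sets, replaces the random matrix input. For the spectral algorithm, we compare the hypergraph with another typical hypergraph that differs from it at one vertex. This yields the entrywise eigenvector bound of Gaudio and Joshi in about a page, under weaker assumptions.
\end{abstract}

\section{Introduction}
In community detection, one observes a network and tries to infer a hidden partition of its vertices. The standard testing ground is the \emph{stochastic block model} (SBM) of \cite{HLL}, surveyed in \cite{Abbe}. When each interaction involves $d$ vertices, the network is a $d$-uniform hypergraph, and the corresponding model is the \emph{hypergraph SBM} (HSBM) of \cite{GD}.

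We work with two communities of equal size. Fix an integer $d\ge2$ and constants $\alpha>\beta>0$. Let $n$ be even, let $0<f_n\le1/\alpha$, and draw $\sigma$ uniformly from the vectors in $\{\pm1\}^n$ whose entries sum to zero. Given $\sigma$, the sets $h\in\binom{[n]}{d}$ become hyperedges independently, with probability $\alpha f_n$ if $\sigma$ is constant on $h$ and $\beta f_n$ otherwise. We denote the resulting hypergraph by $G\sim\hsbm(d,n,\alpha f_n,\beta f_n)$. An estimator achieves \emph{exact recovery} if it equals $\sigma$ or $-\sigma$ with probability $1-o(1)$. Our estimators see $G$ only through the following matrix.

\begin{definition}[\textbf{Similarity matrix}]
For a hypergraph on $[n]$ and $i\neq j$, let $W_{ij}$ be the number of hyperedges that contain $\{i,j\}$, and let $W_{ii}=0$. We call $W$ the similarity matrix of the hypergraph.
\end{definition}

The critical scaling is the logarithmic degree regime, $f_n=\log n/\binom{n-1}{d-1}$. Put
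\[
\psi(t)=\frac1{2^{d-1}}\Big[\alpha\big(1-e^{-(d-1)t}\big)+\beta\sum_{r=1}^{d-1}\binom{d-1}{r}\big(1-e^{-(d-1-2r)t}\big)\Big],
\qquad I(d,\alpha,\beta)=\max_{t\ge0}\psi(t).
\]
Kim, Bandeira, and Goemans \cite{KBG} showed that in this regime the minimum bisection of $W$ achieves exact recovery when $I>1$, and fails when $I<1$. They conjectured that its semidefinite relaxation also succeeds whenever $I>1$. The main theorem of Gaudio and Joshi \cite{GJ} is that this conjecture holds. They also proved that the signs of the second eigenvector of $W$ reach the same threshold.

The difficulty in the conjecture lies in one estimate, $\norm{W-W^*}_2=o(\log n)$, where $W^*=\E[W\mid\sigma]$. The entries of $W$ are dependent, and the matrix Bernstein inequality gives only $O(\log n)$. The proofs we know of establish or quote the sharp bound $O(\sqrt{\log n})$, which is much more than the application needs. This suggests a question:
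\begin{center}
\emph{Is the scalar Chernoff bound enough to reach the min-bisection threshold?}
\end{center}

\subsection{Our Contributions}
We show that it is. Our first contribution is an elementary proof of the SDP theorem (Theorem~\ref{thm:sdp}). We control $W-W^*$ only on vectors with entries in $\{0,\pm1\}$, by one union bound. Every vector is an integral of such vectors, and integrating gives $\norm{W-W^*}_2=O(\log^{3/4}n)$. The dependence among the entries plays no role, because a bilinear form in $W$ is a sum of independent hyperedge variables. Table~\ref{tab} shows what this replaces.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{6cm}|p{5.6cm}|}
\hline
Proof & Route to the norm bound & Result quoted\\
\hline\hline
\cite{GJ} & Symmetrization, coupling, rearrangement of $d^2-d$ independent copies, truncation & \cite[Theorem 5]{HWX}, which rests on Seginer's theorem \cite{Seg}\\
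\hline
\cite{AAKL} & By citation & \cite[Theorem 4]{LKC}, proved by the Kahn--Szemer\'edi method \cite{FKS,FO}\\
\hline
This work & Degree bound, one union bound, one integral & None\\
\hline
\end{tabular}
\caption{Bounding $\norm{W-W^*}_2$ in proofs of Theorem~\ref{thm:sdp}.}\label{tab}
\end{table}

Our second contribution is a short proof of the entrywise eigenvector bound of \cite{GJ} (Theorem~\ref{thm:entry}), and hence of their spectral guarantees (Theorems~\ref{thm:spec} and~\ref{thm:dense}). Their argument deletes the hyperedges at a vertex and then studies the spectrum of what remains. We replace those hyperedges so that the hypergraph is again typical. No new matrix then has to be analyzed, and the two eigenvectors can be compared by counting hyperedges.

The recovery theorems belong to \cite{GJ}; our contribution is to their proofs. From linear algebra we use only the spectral theorem and Weyl's inequality.

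\paragraph{Organization.} The results are stated in Section~\ref{sec:results}. Sections~\ref{sec:sdp} and~\ref{sec:spec} set out the lemmas for the two algorithms, and Section~\ref{sec:disc} lists open questions. The appendices contain complete proofs. Theorem~\ref{thm:sdp} needs only Section~\ref{sec:sdp} and Appendices~\ref{app:sdp} and~\ref{app:norm}.

\subsection{Further Related Work}
\paragraph{Semidefinite programs.} The certificate we use is the standard one, developed for graphs in \cite{ABH,HWX,Ban} and for hypergraphs in \cite{KBG,GJ}. The Chernoff computation that produces $I$ (Lemma~\ref{lem:margin}) is that of \cite{GJ}. We prove both steps in condensed form.

\paragraph{Discrepancy and eigenvalues.} Lemma~\ref{lem:levels} is a variant of the converse to the expander mixing lemma of Bilu and Linial \cite[Lemma 3.3]{BL}. The idea of using discrepancy for nearby scales and row sums for distant ones is theirs, and their lemma would give ours up to a logarithmic factor. We avoid their dyadic rounding by integrating over level sets, as in the proof of the Marcinkiewicz interpolation theorem. For nonnegative matrices, a bound of the same shape appears in \cite{DGJ}. A union bound over vertex subsets is also one step of the Kahn--Szemer\'edi method. We do not need that method's net, its split into light and heavy pairs, or its case analysis.

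\paragraph{Entrywise analysis.} The first-order approximation of an eigenvector, the decoupling of one row, and the final self-bounding step come from Abbe, Fan, Wang, and Zhong \cite{AFWZ}. They were carried over to similarity matrices in \cite{GJ}. Later entrywise analyses cover non-uniform hypergraphs \cite{Wang} and planted cliques \cite{AK}.

\paragraph{Information-theoretic limits.} By \cite{BGP}, the information-theoretic threshold given $W$ equals the threshold given $G$. The condition $I>1$ describes min-bisection, and is not necessary for all estimators.

\subsection{Notation}
We write $\one$ for the all-ones vector and $\mathbf I$ for the identity matrix. For a matrix $M$, $\norm{M}_2$ is its spectral norm and $M_{m\cdot}$ is its $m$-th row, and $\ip{M}{X}=\sum_{i,j}M_{ij}X_{ij}$. The maps $\sgn$ and $|\cdot|$ act on vectors entrywise. The eigenpairs of $W$ and $W^*$ are $(\lambda_j,u_j)$ and $(\lambda_j^*,u_j^*)$, with unit eigenvectors and with eigenvalues in decreasing order. Weyl's inequality states that $|\lambda_j-\lambda_j^*|\le\norm{W-W^*}_2$ for all $j$. We always take $n$ large in terms of the fixed constants. In the HSBM we condition on $\sigma$ throughout.

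\section{Main Results}\label{sec:results}
We begin with the relaxation of \cite{KBG} and the theorem that settles their conjecture.

\begin{algo}[SDP recovery]\label{alg:sdp}
Given $W$, find an optimal solution $\hat X$ of
\begin{equation}\label{eq:sdp}
\max\ \ip{W}{X}\quad\text{subject to}\quad X\succeq0,\quad \ip{X}{\one\one^\top}=0,\quad X_{ii}=1\ \ (i\in[n]).
\end{equation}
Output the signs of a leading eigenvector of $\hat X$.
\end{algo}

\begin{theorem}[{\cite[Theorem 1]{GJ}}]\label{thm:sdp}
Let $G\sim\hsbm(d,n,\alpha f_n,\beta f_n)$, where $f_n=\log n/\binom{n-1}{d-1}$ and $I(d,\alpha,\beta)>1$. With probability $1-o(1)$, the unique optimal solution of \eqref{eq:sdp} is $\sigma\sigma^\top$. In particular, Algorithm~\ref{alg:sdp} achieves exact recovery.
\end{theorem}

The spectral algorithm reads the communities off one eigenvector.

\begin{algo}[Spectral recovery]\label{alg:spec}
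Given $W$, output $\sgn(u_2)$.
\end{algo}

\begin{theorem}[{\cite[Theorem 2]{GJ}}]\label{thm:spec}
Under the hypotheses of Theorem~\ref{thm:sdp}, there is $\eta=\eta(d,\alpha,\beta)>0$ such that, with probability $1-o(1)$,
\[
\sqrt n\,\min_{i\in[n]}s\,\sigma_i\,u_{2,i}>\eta\qquad\text{for some }s\in\{\pm1\}.
\]
In particular, Algorithm~\ref{alg:spec} achieves exact recovery.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3]{GJ}}]\label{thm:dense}
If $f_n=\omega(\log n/n^{d-1})$, the conclusion of Theorem~\ref{thm:spec} holds for all $\alpha>\beta>0$.
\end{theorem}

Both follow from an entrywise bound for a more general model. In $H(d,n,p)$, the indicators $A_h$ of the hyperedges $h\in\binom{[n]}d$ are independent with arbitrary means $p_h$, and $W^*=\E W$.

\begin{assumption}[\textbf{Density}]\label{as}
The number $L=L_n$ satisfies $L\ge\log n$ and $W^*_{ij}\le L/n$ for all $i,j$.
\end{assumption}

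\begin{theorem}\label{thm:entry}
Let $G\sim H(d,n,p)$ satisfy Assumption~\ref{as}. Suppose that, for an index $k$ and a constant $\kappa>0$,
\[
|\lambda_k^*|\ge\kappa L\qquad\text{and}\qquad\Delta_k^*:=\min_{j\ne k}|\lambda_j^*-\lambda_k^*|\ge\kappa L.
\]
Then there is $c=c(d,\kappa)$ such that, for $n\ge n_0(d,\kappa)$, with probability at least $1-3n^{-3}$,
\[
\min_{s\in\{\pm1\}}\Big\lVert s\,u_k-\frac{Wu_k^*}{\lambda_k^*}\Big\rVert_\infty\le\frac{c\,\norm{u_k^*}_\infty}{\log\log n}.
\]
\end{theorem}

\begin{remark}
Theorem 4 of \cite{GJ} assumes that $\max_hp_h\le\mu_n$, that $n\binom{n-2}{d-2}\mu_n\ge c_0\log n$, and that $|\lambda_k^*|$ and $\Delta_k^*$ are within a factor $c_1$ of $n^{d-1}\mu_n$. It follows from Theorem~\ref{thm:entry} with $L=n^{d-1}\mu_n/\min(1,c_0)$ and $\kappa=\min(1,c_0)/c_1$. Assumption~\ref{as} bounds only the sums $W^*_{ij}$, rather than the individual $p_h$.
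\end{remark}

\section{Analysis of the SDP Relaxation}\label{sec:sdp}
\paragraph{The certificate.} In the HSBM, put $\rho=\binom{n-1}{d-1}f_n$. Thus $\rho=\log n$ in Theorems~\ref{thm:sdp} and~\ref{thm:spec}, and $\rho=\omega(\log n)$ in Theorem~\ref{thm:dense}. An off-diagonal entry of $W^*$ equals $q'=\binom{n-2}{d-2}\beta f_n$ across the communities, and $p'=q'+\binom{n/2-2}{d-2}(\alpha-\beta)f_n$ within them. That is,
\begin{equation}\label{eq:mean}
W^*=\frac{p'+q'}2\,\one\one^\top+\frac{p'-q'}2\,\sigma\sigma^\top-p'\,\mathbf I.
\end{equation}
Since $np'\le n\binom{n-2}{d-2}\alpha f_n\le d\alpha\rho$, Assumption~\ref{as} holds with $L=(1+d\alpha)\rho$.

Let $D$ be the diagonal matrix with $D_{ii}=\sigma_i(W\sigma)_i$. This is the margin by which vertex $i$ prefers its own community. As we verify in Appendix~\ref{app:sdp}, the matrix $D-W$ certifies that $\sigma\sigma^\top$ is the unique optimum as soon as
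\begin{equation}\label{eq:suff}
\min_iD_{ii}>\norm{W-W^*}_2.
\end{equation}
The threshold enters only through the left-hand side.

\begin{lemma}[\textbf{Margins}]\label{lem:margin}
Under the hypotheses of either Theorem~\ref{thm:sdp} or Theorem~\ref{thm:dense}, there is $\epsilon=\epsilon(d,\alpha,\beta)>0$ such that $\min_iD_{ii}\ge\epsilon\rho$ with probability $1-o(1)$.
\end{lemma}

\paragraph{Spectral norm concentration.} For the right-hand side of \eqref{eq:suff}, any bound of order $o(L)$ will do.

\begin{theorem}\label{thm:norm}
Let $G\sim H(d,n,p)$ satisfy Assumption~\ref{as}. With probability at least $1-2n^{-3}$,
\begin{equation}\label{eq:typical}
\max_m\norm{W_{m\cdot}}_1\le7dL\qquad\text{and}\qquad\norm{W-W^*}_2\le15\,d^{3/2}L^{3/4}.
\end{equation}
\end{theorem}

The key is the following deterministic fact, which we apply with $a=O(\sqrt L)$ and $b=O(L)$.

\begin{lemma}[\textbf{Level sets}]\label{lem:levels}
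Let $a,b>0$, and let $M$ be a symmetric $n\times n$ matrix whose rows have $\ell_1$ norm at most $b$. Suppose that $|y^\top Mz|\le a|S|$ for every $S\subseteq[n]$ and all $y,z\in\{0,\pm1\}^n$ supported in $S$. Then $\norm M_2\le2\sqrt{ab}$.
\end{lemma}

The hypothesis involves a single size $|S|$, even when $z$ is much sparser than $y$. This is why one Chernoff bound verifies it for all sets, with no cases.

\section{Analysis of the Spectral Algorithm}\label{sec:spec}
\paragraph{From entrywise bounds to recovery.} In the HSBM we have $u_2^*=\sigma/\sqrt n$, so that $\sqrt n\,\sigma_i(Wu_2^*)_i=D_{ii}$. By Lemma~\ref{lem:margin}, the vector $Wu_2^*/\lambda_2^*$ has the signs of $\sigma$, with entries of size $\Omega(1/\sqrt n)$. Theorem~\ref{thm:entry} transfers this to $u_2$.

\paragraph{Entrywise eigenvector analysis.} Consider the setting of Theorem~\ref{thm:entry}. We drop the index $k$, put $\gamma=(\log n)^{-1/4}$, and let $\lesssim$ hide constants depending only on $d$ and $\kappa$. Call a $d$-uniform hypergraph on $[n]$ \emph{typical} if its similarity matrix satisfies \eqref{eq:typical}. We orient its $k$-th eigenvector to have nonnegative inner product with $u^*$.

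\begin{lemma}[\textbf{Stability}]\label{lem:stab}
Let $G,G'$ be typical hypergraphs, with $k$-th eigenvectors $u,u'$. Then $\norm{u-u^*}_2\lesssim\gamma$. If $G$ and $G'$ differ only in hyperedges containing some vertex $m$, then also $\norm{u-u'}_2\lesssim\norm u_\infty$.
\end{lemma}

The quantity to control is $W_{m\cdot}(u-u^*)$, and the obstacle is that $u$ depends on the row $W_{m\cdot}$. To remove this dependence, we reveal the hyperedges that avoid $m$, and complete them to a typical hypergraph $G'$ by any fixed rule. The eigenvector $u'$ is then independent of $W_{m\cdot}$, and it is close to $u$ by Lemma~\ref{lem:stab}. Since $W$ is nonnegative, we only need an upper tail bound for $W_{m\cdot}|u'-u^*|$.

\section{Discussion and future work}\label{sec:disc}
The sharp threshold is decided by the margins $D_{ii}$, and every other estimate can be crude. Accordingly, Theorem~\ref{thm:norm} is weaker than the auxiliary $O(\sqrt L)$ bounds of \cite{LKC} and \cite[Theorem 5]{GJ}, which we neither use nor reprove. The loss does not affect the rate in Theorem~\ref{thm:entry}, which depends on $\gamma$ only through $\log(1/\gamma)$. We close with two questions.
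\begin{enumerate}
\item Does the sharp bound $\norm{W-W^*}_2=O(\sqrt L)$ have a comparably short proof? A related question is raised in \cite{GJ}.
\item Does comparison with a typical completion also shorten the entrywise analysis of matrices that are not linear in the hyperedges, such as the normalized Laplacian?
\end{enumerate}

\appendix

\section{Proofs from Section~\ref{sec:sdp}: Analysis of the SDP Relaxation}\label{app:sdp}
Every tail bound in this paper is Markov's inequality applied to the following estimate. For real numbers $c_h$,
\begin{equation}\label{eq:mgf}
\E\exp\Big(\sum_hc_hA_h\Big)=\prod_h\big(1+p_h(e^{c_h}-1)\big)\le\exp\Big(\sum_hp_h(e^{c_h}-1)\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Fix $i$. A set $h\ni i$ with $r$ vertices in the community opposite to $i$ contributes $(d-1-2r)A_h$ to $D_{ii}$. The number of such sets is
\[
\binom{n/2}{r}\binom{n/2-1}{d-1-r}=\frac{1+o(1)}{2^{d-1}}\binom{d-1}{r}\binom{n-1}{d-1}.
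\]
They have $p_h=\alpha f_n$ if $r=0$, and $p_h=\beta f_n$ otherwise. For fixed $t>0$, \eqref{eq:mgf} therefore gives $\E e^{-tD_{ii}}\le e^{-(\psi(t)+o(1))\rho}$, and so
\[
\Prob\big(\min_iD_{ii}<\epsilon\rho\big)\le n\,e^{-(\psi(t)-t\epsilon+o(1))\rho}.
\]
If $\rho=\log n$ and $I>1$, choose $t,\epsilon>0$ with $\psi(t)-t\epsilon>1$. If $\rho=\omega(\log n)$, it suffices that $\psi(t)-t\epsilon>0$. This can be arranged because $\psi(0)=0$ and $\psi'(0)=2^{1-d}(d-1)(\alpha-\beta)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
By Lemma~\ref{lem:margin} and Theorem~\ref{thm:norm}, inequality \eqref{eq:suff} holds with probability $1-o(1)$. Assume that it does. Given $x\perp\one$, write $x=c\sigma+y$ with $y$ orthogonal to both $\sigma$ and $\one$. We have $(D-W)\sigma=0$ by the definition of $D$, and $W^*y=-p'y$ by \eqref{eq:mean}. Hence
\[
x^\top(D-W)x=y^\top(D-W)y\ge\big(\min_iD_{ii}-\norm{W-W^*}_2\big)\norm y_2^2,
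\]
which is positive unless $x$ is a multiple of $\sigma$.

A feasible $X$ can be written as $\sum_jx_jx_j^\top$, and the constraint $\ip{X}{\one\one^\top}=0$ forces $x_j\perp\one$ for every $j$. Since $\ip{W}{\sigma\sigma^\top}=\operatorname{trace}D=\ip DX$,
\[
\ip{W}{\sigma\sigma^\top}-\ip WX=\sum_jx_j^\top(D-W)x_j\ge0.
\]
Equality requires every $x_j$ to be a multiple of $\sigma$, and then $X_{ii}=1$ gives $X=\sigma\sigma^\top$.
\end{proof}

\begin{remark}
Robustness to a monotone adversary \cite[Lemma 2.1]{GJ} follows in the usual way. Suppose that $\sigma_i\sigma_j(\widetilde W_{ij}-W_{ij})\ge0$ for all $i,j$. Every feasible $X$ has $|X_{ij}|\le1$, so $\ip{\widetilde W-W}{\sigma\sigma^\top-X}\ge0$ term by term. Thus, whenever $\sigma\sigma^\top$ is the unique optimum for $W$, it is also the unique optimum for $\widetilde W$.
\end{remark}

\section{Proofs from Section~\ref{sec:spec}: Analysis of the Spectral Algorithm}\label{app:spec}
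\subsection{Proving Theorems~\ref{thm:spec} and~\ref{thm:dense}}
\begin{proof}
By \eqref{eq:mean}, we have $u_2^*=\sigma/\sqrt n$ and
\[
\lambda_2^*=\frac{n(p'-q')}2-p',\qquad\lambda_1^*-\lambda_2^*=nq',\qquad\lambda_2^*-\lambda_3^*=\frac{n(p'-q')}2.
\]
Here $nq'\sim(d-1)\beta\rho$, $n(p'-q')\sim2^{2-d}(d-1)(\alpha-\beta)\rho$, and $p'=O(\rho/n)$. So Theorem~\ref{thm:entry} applies with $k=2$, $L=(1+d\alpha)\rho$, and some $\kappa=\kappa(d,\alpha,\beta)$. Also $0<\lambda_2^*\le L$. By Theorem~\ref{thm:entry} and Lemma~\ref{lem:margin}, with probability $1-o(1)$ there is $s\in\{\pm1\}$ such that, for every $i$,
\[
\sqrt n\,s\,\sigma_iu_{2,i}\ge\frac{D_{ii}}{\lambda_2^*}-\frac c{\log\log n}\ge\frac{\epsilon}{1+d\alpha}-o(1).
\]
Take $\eta=\epsilon/(2+2d\alpha)$.
\end{proof}

\subsection{Entrywise analysis}
\begin{proof}[Proof of Lemma~\ref{lem:stab}]
We use the simplest case of the Davis--Kahan theorem \cite{DK}. Let $v$ be a unit eigenvector of a symmetric matrix $M$ whose other $n-1$ eigenvalues lie at distance at least $g>0$ from a number $\mu$. For any unit vector $x$ with $\ip xv\ge0$,
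\begin{equation}\label{eq:dk}
\norm{x-v}_2^2\le2\big(1-\ip xv^2\big)\le2\norm{(M-\mu\mathbf I)x}_2^2/g^2,
\end{equation}
where the second step follows by expanding $x$ in an eigenbasis.

Let $W,W'$ be the similarity matrices of $G,G'$. By \eqref{eq:typical}, both are within $O(\gamma L)$ of $W^*$ in spectral norm, and hence within $\kappa L/4$. By Weyl's inequality, every eigenvalue of $W$ or $W'$ other than the $k$-th lies at distance at least $g=\kappa L/2$ from both $\lambda^*$ and $\lambda$. Taking $(M,\mu,x)=(W,\lambda^*,u^*)$ in \eqref{eq:dk} gives
\[
\norm{u-u^*}_2\lesssim\norm{(W-W^*)u^*}_2/L\lesssim\gamma.
\]
The same holds for $u'$, so $\ip u{u'}\ge0$. Taking $(M,\mu,x)=(W',\lambda,u)$, and bounding the $\ell_2$ norm by the $\ell_1$ norm, gives
\[
\norm{u-u'}_2\lesssim\frac{\norm{(W'-W)u}_2}{L}\le\frac{\norm u_\infty}{L}\sum_{i,j}|W'_{ij}-W_{ij}|.
\]
By \eqref{eq:typical}, each of $G,G'$ has at most $7dL$ hyperedges containing $m$. Each hyperedge contributes to fewer than $d^2$ entries. If the hypergraphs differ only in these hyperedges, the last sum is therefore at most $14d^3L$.
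\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entry}]
Fix $m\in[n]$, and condition on the hyperedges of $G$ that avoid $m$. If no typical hypergraph agrees with $G$ on the sets avoiding $m$, then $G$ is not typical, an event we discard below. Otherwise let $G'$ be the first such typical hypergraph in some fixed order, and let $u'$ be its $k$-th eigenvector. Put
\[
B=\norm{u'}_\infty+\norm{u^*}_\infty\ge n^{-1/2},\qquad w=|u'-u^*|/B\in[0,1]^n.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:stab}, $\norm w_1/n\le\norm{u'-u^*}_2\le\sqrt\gamma$ for large $n$. The conditioning fixes $w$ and does not change the law of $W_{m\cdot}$. So Lemma~\ref{lem:row} below, with $\delta=\sqrt\gamma$, shows that
\begin{equation}\label{eq:small}
W_{m\cdot}w\lesssim L/\log\log n
\end{equation}
except with probability $n^{-4}$. By Theorem~\ref{thm:norm} and a union bound, with probability at least $1-3n^{-3}$ the hypergraph $G$ is typical and \eqref{eq:small} holds for every $m$, each with its own $w$. The rest of the proof is deterministic.

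Let $U=\norm u_\infty+\norm{u^*}_\infty$. Lemma~\ref{lem:stab} gives $\norm{u-u'}_2\lesssim U$, and hence $B\lesssim U$. Also $\norm{W_{m\cdot}}_2\le\norm{W-W^*}_2+L/\sqrt n\lesssim\gamma L$. Since $W$ is nonnegative, for every $m$ we obtain
\[
|W_{m\cdot}(u-u^*)|\le\norm{W_{m\cdot}}_2\norm{u-u'}_2+B\,W_{m\cdot}w\lesssim\frac{LU}{\log\log n}.
\]
Now $\lambda^*u-Wu^*=W(u-u^*)+(\lambda^*-\lambda)u$, where $|\lambda^*-\lambda|\lesssim\gamma L$ by Weyl's inequality. Dividing by $|\lambda^*|\ge\kappa L$,
\[
R:=\Big\lVert u-\frac{Wu^*}{\lambda^*}\Big\rVert_\infty\lesssim\frac U{\log\log n}.
\]
The row sums in \eqref{eq:typical} give $\norm{Wu^*/\lambda^*}_\infty\lesssim\norm{u^*}_\infty$, so $U\lesssim R+\norm{u^*}_\infty$. For large $n$ the term $R/\log\log n$ can be absorbed into the left-hand side, leaving $R\lesssim\norm{u^*}_\infty/\log\log n$.
\end{proof}

\section{Spectral norm concentration by level sets}\label{app:norm}
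\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Let $x$ be a unit vector. For $t>0$, let $x^{(t)}$ have entries $\sgn(x_i)$ where $|x_i|>t$, and $0$ elsewhere. Let $N(t)$ be the size of its support. Then
\[
x=\int_0^\infty x^{(t)}\,dt\qquad\text{and}\qquad\int_0^\infty2tN(t)\,dt=\norm x_2^2=1.
\]
For $s<t$, the quantity $|\ip{x^{(s)}}{Mx^{(t)}}|$ is at most $aN(s)$, because both vectors live on the support of $x^{(s)}$. It is also at most $bN(t)$, by the bound on the rows. Put $K=\sqrt{b/a}$. Using the first estimate when $t\le Ks$ and the second otherwise,
\begin{align*}
|x^\top Mx|&\le2\iint_{0<s<t}|\ip{x^{(s)}}{Mx^{(t)}}|\,ds\,dt\\
&\le2\int_0^\infty Ks\cdot aN(s)\,ds+2\int_0^\infty\frac tK\cdot bN(t)\,dt=aK+\frac bK=2\sqrt{ab}.\qedhere
\end{align*}
\end{proof}

The next lemma bounds the row sums. Theorem~\ref{thm:sdp} uses only the case $w=\one$, $\delta=1$; the general case is used in \eqref{eq:small}.

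\begin{lemma}[\textbf{Row bound}]\label{lem:row}
Suppose Assumption~\ref{as} holds. Fix $m\in[n]$, $\delta\in(0,1]$, and $w\in[0,1]^n$ with $\norm w_1\le\delta n$. Then $W_{m\cdot}w\le7dL/\log(e/\delta)$ with probability at least $1-n^{-4}$.
\end{lemma}
\begin{proof}
We have $W_{m\cdot}w=d\sum_{h\ni m}c_hA_h$, where $c_h=\frac1d\sum_{j\in h\setminus\{m\}}w_j\in[0,1]$. Moreover, $\sum_{h\ni m}p_hc_h\le W^*_{m\cdot}w\le\delta L$. Let $\theta=\log(e/\delta)$. By convexity, $e^{\theta c_h}-1\le c_he^\theta\le3c_h/\delta$, so \eqref{eq:mgf} gives $\E\exp(\theta W_{m\cdot}w/d)\le e^{3L}$. By Markov's inequality, the bound fails with probability at most $e^{3L-7L}\le n^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
By Lemma~\ref{lem:row} with $w=\one$ and $\delta=1$, all row sums of $W$ are at most $7dL$, except with probability $n^{-3}$. The rows of $W-W^*$ then have $\ell_1$ norm at most $b=8dL$.

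Fix a set $S$ of size $r\ge1$, and vectors $y,z\in\{0,\pm1\}^n$ supported in $S$. Then
\[
Z:=y^\top(W-W^*)z=d^2\sum_hc_h(A_h-p_h),\qquad c_h=\frac1{d^2}\sum_{i,j\in h,\ i\ne j}y_iz_j\in[-1,1],
\]
and
\[
\sum_hp_hc_h^2\le\sum_hp_h|c_h|\le\frac1{d^2}\sum_{i,j\in S}W^*_{ij}\le\frac{r^2L}{4n}.
\]
Put $\ell=\log(25n/r)>3.2$. Comparing power series shows that $e^{\ell\xi}-1-\ell\xi\le\xi^2e^\ell$ for $|\xi|\le1$. Taking $\xi=c_h/\sqrt L$ and using \eqref{eq:mgf},
\[
\log\E\exp\Big(\frac{\ell Z}{d^2\sqrt L}\Big)\le\frac{e^\ell}{L}\sum_hp_hc_h^2\le\frac{25r}4\le2r\ell.
\]
With $a=7d^2\sqrt L$, Markov's inequality gives $\Prob(Z>ar)\le e^{-5r\ell}$.

There are $\binom nr9^r\le(9en/r)^r\le e^{r\ell}$ triples $(S,y,z)$ with $|S|=r$. Also $r\ell\ge\log n$, since $r\log(25n/r)$ increases on $[1,n]$. The probability that some triple has $Z>a|S|$ is therefore at most
\[
\sum_{r=1}^ne^{-4r\ell}\le n^{-3}.
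\]
Replacing $z$ by $-z$ changes the sign of $Z$, so outside this event $|Z|\le a|S|$ for all triples. Outside both exceptional events, Lemma~\ref{lem:levels} yields
\[
\norm{W-W^*}_2\le2\sqrt{ab}=2\sqrt{56}\,d^{3/2}L^{3/4}\le15\,d^{3/2}L^{3/4}.\qedhere
\]
\end{proof}

\end{document}
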